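\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Convergence of MEAZO: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence bound of \citet{dbouk} for MEAZO, a
zeroth-order (ZO) method that adapts its step size through one scalar. Their
theorem needs one correction: with $q$ directions per step in dimension $d$, it
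is false as printed whenever $d\ge q+2$, because its step size condition lacks a
dimension factor. With the necessary factor $1+(d-1)/q$ restored, we prove the
printed inequality for all $d$ and $q$, with no loss in any constant. For
$q\ge d$ no correction is needed. The proof uses one moment lemma and one
descent inequality, and has no separate stage for transferring a guarantee from
the smoothed objective. For $q=1$ we give a still shorter pathwise proof, which
uses no smoothing and also covers bias correction.
\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods train a model from loss values alone, so a large
language model can be fine-tuned with about the memory needed for inference
\citep{mezo}. Coordinate-wise adaptivity \citep{chen} gives up part of this
saving. MEAZO, proposed by \citet{dbouk}, keeps it by dividing the step size by
a single running statistic of the finite differences.

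The main theorem on MEAZO \citep[Theorem~4.7]{dbouk} bounds the average squared
gradient norm along the iterates. The original proof, which is the only one we
know, has three stages. It analyzes an abstract adaptive SGD method under an
affine variance bound and a mixed-moment condition. It then verifies these two
hypotheses, by separate estimates, for a smoothed objective. Finally, a second
abstract theorem carries the result back to the true objective.

In this work, we shorten the argument with three observations.
\begin{enumerate}
\item The smoothed gradient is the least-squares linear fit to the finite
difference. This bounds the second moment of the estimator directly, without
converting between true and smoothed gradient norms.
\item The second moment of the tracked scalar is, up to a factor $d^2$, one of
the two terms in the second moment of the estimator. It needs no estimate of
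its own.
\item A fixed convex combination of the true and smoothed objectives satisfies
a descent inequality in terms of the \emph{true} gradient. Nothing remains to
be transferred.
\end{enumerate}
We retain two standard tools that the original proof also uses: the
sphere-to-ball identity of \citet{flaxman}, and the comparison of an adaptive
step with one determined by the past \citep{zaheer,ward}. For one direction per
step, the default in the language model experiments of \citet{dbouk}, we remove
these as well.

The printed hypothesis cannot be kept in every dimension. We show this in
Section~\ref{sec:dimension}, and state the guarantees in
Section~\ref{sec:meazo}. The complete proof of the main result is
Appendix~\ref{app:lemmas} together with Appendix~\ref{app:main}.

\section{Problem Setup and Notation}

\textbf{Notation}. Norms are Euclidean. We write $\mathbb S$ and $\mathbb B$
for the unit sphere and unit ball of $\R^d$, and $\E_t$ for expectation given
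all samples drawn before iteration $t$.

\medskip\noindent
\textbf{Setup}. The objective is $F(x)=\E_\xi f(x;\xi)$, with
$F^*=\inf F>-\infty$. The following assumptions are in force throughout.

\begin{assumption}[$L$-smoothness]
Each $f(\cdot;\xi)$ has an $L$-Lipschitz gradient. We take $L>0$, since
otherwise $F$ is constant.
\end{assumption}
\begin{assumption}[Bounded Variance]\label{as:var}
$\E_\xi\norm{\nabla f(x;\xi)-\nabla F(x)}^2\le\sigma^2$ for all $x$.
\end{assumption}
\begin{assumption}[Bounded Gradients]\label{as:grad}
Almost surely, $\norm{\nabla f(x;\xi)}\le G$ for all $x$.
\end{assumption}

\noindent
\textbf{Update Rule}. Fix $\eta,\zeta,\eps>0$, $\beta\in(0,1)$, $x_0\in\R^d$
and $v_{-1}\in[0,G^2]$. At iteration $t\ge0$, MEAZO independently draws a fresh
sample $\xi$ and directions $u_1,\dots,u_q$ uniform on $\mathbb S$, and sets
\begin{gather}
\delta_i=\frac{f(x_t+\eps u_i;\xi)-f(x_t-\eps u_i;\xi)}{2\eps},\qquad
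\gamma_t=\frac1q\sum_{i=1}^q\delta_i,\qquad
g_t=\frac dq\sum_{i=1}^q\delta_iu_i,\notag\\
v_t=\beta v_{t-1}+(1-\beta)\gamma_t^2,\qquad
s_t=\frac{\eta}{\sqrt{v_t}+\zeta},\qquad
x_{t+1}=x_t-s_tg_t.\label{eq:update}
\end{gather}
These are the conventions of the original proof.\footnote{Assumption~4.3 of
\citet{dbouk} prints $\norm{\nabla f}^2\le G$, but their Theorem~4.4 and their
proofs use $\norm{\nabla f}\le G$ and $v_t\le G^2$. Their text and proofs scale
the spherical estimator by $d$, while their pseudocode has $1/(2\eps)$ in that
place. The pseudocode also applies a bias correction when $v$ starts at zero.
Their proof does not treat this correction; see Section~\ref{sec:pathwise}.}
We abbreviate
\begin{gather*}
M_T=\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla F(x_t)}^2,\qquad D=F(x_0)-F^*,\\
\alpha=\sqrt\beta\,G+\zeta,\qquad h=\frac\eta\zeta,\qquad
\rho=\frac{G\sqrt{1-\beta}}{\zeta},\qquad k=1+\frac{d-1}{q}.
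\end{gather*}

\section{Step Size and Dimension}\label{sec:dimension}

Let
\[
\sigma_0^2=\frac{d(d+8)\eps^2L^2}{2q}+\Big(1+\frac{2d-1}{q}\Big)\sigma^2,
\qquad \sigma_1^2=\frac{4d-1}{q}.
\]
Theorem~4.7 of \citet{dbouk} asserts that the condition
\begin{equation}\label{eq:printed-hyp}
\max\{(1+\sigma_1^2)\rho,\ Lh/2\}\le 1/4
\end{equation}
implies
\begin{equation}\label{eq:printed}
M_T\le\frac{2\alpha D}{\eta T}+\frac\alpha\zeta\,\sigma_0^2
+\eps^2L^2\Big(\frac{\alpha}{\eta T}+2\Big).
\end{equation}
Condition \eqref{eq:printed-hyp} allows steps close to $1/(2L)$ in every
dimension. This is too large.

\begin{proposition}[Necessary Step Size]\label{prop:necessary}
For all $d,q$ and $h>1/k$, there are instances with $L=G=1$, $\eta/\zeta=h$ and
arbitrarily small $\rho$ on which \eqref{eq:printed} fails. In particular,
taking $h=1/2$, condition \eqref{eq:printed-hyp} does not imply
\eqref{eq:printed} when $d\ge q+2$.
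\end{proposition}

Appendix~\ref{app:necessary} proves this, and shows that neither rescaling the
estimator nor adding bias correction rescues the printed statement.

\medskip\noindent
\textbf{Origin of the Discrepancy}. When terms are collected in the proof of
Theorem~4.4 of \citet{dbouk}, the coefficient $(1+\sigma_1^2)Lh/2$ becomes
$Lh/2$. That argument therefore needs $(1+\sigma_1^2)Lh/2\le1/4$. Separately,
the proof of their transfer result, Theorem~4.6, drops the factor $2$ in front
of the squared smoothed gradient. Restoring it would double the first two terms
of \eqref{eq:printed}. Our proof needs only the smaller factor
$k\le1+\sigma_1^2$ in the hypothesis, and avoids the doubling.

\section{MEAZO}\label{sec:meazo}

\textbf{Proof Intuition}. Let $F_\eps(x)=\E_wF(x+\eps w)$, with $w$ uniform on
$\mathbb B$. The estimator $g_t$ is unbiased for $\nabla F_\eps(x_t)$, but the
theorem concerns $\nabla F(x_t)$. We therefore follow the potential
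\begin{equation}\label{eq:potential}
\Psi=\lambda F+(1-\lambda)F_\eps,\qquad \lambda=\zeta/\alpha.
\end{equation}
Up to a small error, $s_t$ equals a step in $[\lambda h,h]$ that is determined
by the past. The weight on $F$ is thus the fraction of the largest step that is
always available. With this weight, the inequality we need is a sum of three
squares.

\subsection{Theoretical Guarantees}

\begin{theorem}[MEAZO]\label{thm:main}
Define
\[
c=k\Big(Lh+\frac{2\rho}{d}\Big),\qquad
\nu^2=\sigma^2+\frac{d^2\eps^2L^2}{4qk}.
\]
If $c\le1$, then for every $T\ge1$ the iterates \eqref{eq:update} satisfy
\[
M_T\le\frac{2\alpha D}{\eta T}+c\,\frac\alpha\zeta\,\nu^2+2\eps^2L^2.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. As $\rho\to0$ the hypothesis becomes
$kLh\le1$, which is exactly the threshold in Proposition~\ref{prop:necessary}.

\begin{corollary}[The Bound of Dbouk et al.]\label{cor:printed}
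Inequality \eqref{eq:printed} holds for all $d$ and $q$ under
\begin{equation}\label{eq:fixed-hyp}
\max\{(1+\sigma_1^2)\rho,\ kLh/2\}\le1/4.
\end{equation}
If $q\ge d$, it holds under the unchanged condition \eqref{eq:printed-hyp}.
\end{corollary}
\begin{proof}
Since $k\le1+\sigma_1^2$, both conditions give $2k\rho/d\le1/(2d)$. In the
first case $kLh\le1/2$. In the second, $kLh\le k/2\le1-1/(2d)$. Either way
$c\le1$, and $\nu^2\le\sigma_0^2$.
\end{proof}

\begin{remark}
The factor $c$ lets the noise term vanish. For $T\ge k$, take $\zeta=G$,
$h=1/(2L\sqrt{kT})$ and $1-\beta=1/(16T)$. Then $\alpha\le2\zeta$ and, since
$k\le d$, we have $c\le\sqrt{k/T}$. Hence
$M_T\le(8LD+2\nu^2)\sqrt{k/T}+2\eps^2L^2$, which tends to zero as $T\to\infty$
and $\eps\to0$. \citet{dbouk} list convergence to zero as future work.
\end{remark}

\subsection{Single-Direction MEAZO}\label{sec:pathwise}

When $h$ is of order $1/(dL)$, there is an argument that does not depend on how
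$v_t$ is formed.

\begin{proposition}[Arbitrary Normalization]\label{prop:pathwise}
Suppose $\rho\le1/4$ and $dLh\le1/2$. In the definition of $s_t$, replace $v_t$
by any measurable function $\hat v_t\in[0,G^2]$ of the samples drawn up to and
including iteration $t$. Then, for every $q$,
\[
M_T\le\frac{2\alpha D}{\eta T}
+\frac\alpha\zeta\Big(2\sigma^2+\frac32d\eps^2L^2\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:pathwise}. For $q=1$ we have $k=d$, so
\eqref{eq:fixed-hyp} implies these hypotheses, and
$2\sigma^2+\frac32d\eps^2L^2\le\sigma_0^2$. This gives a second proof of
\eqref{eq:printed} for $q=1$. It includes bias correction: if $v_{-1}=0$, then
$\hat v_t=v_t/(1-\beta^{t+1})$ is a weighted average of
$\gamma_0^2,\dots,\gamma_t^2$ and lies in $[0,G^2]$.

\section{Discussion and Future Work}

Earlier work is reviewed in Appendix~\ref{app:related}. The printed MEAZO
theorem is true for $q\ge d$ and false for $q\le d-2$. With the factor $k$
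restored, it is true in all cases. Two questions remain. At $q=d-1$, our
theorem requires $Lh\le1/2-2\rho/d$, and we have not decided whether the
printed endpoint $Lh=1/2$ suffices. Also, we cover bias correction only through
Proposition~\ref{prop:pathwise}, whose step size and error terms do not improve
with $q$.

\begin{thebibliography}{99}

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian}
A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients.
arXiv:2008.00051, 2020.

\bibitem[Chen et~al.(2019)]{chen}
X.~Chen, S.~Liu, K.~Xu, X.~Li, X.~Lin, M.~Hong, and D.~Cox. ZO-AdaMM:
Zeroth-order adaptive momentum method for black-box optimization.
\emph{NeurIPS}, 2019.

\bibitem[Dbouk et~al.(2026)]{dbouk}
H.~Dbouk, N.~Gazagnadou, M.~Reisser, and C.~Louizos. On adaptivity in
zeroth-order optimization. arXiv:2605.03869, 2026.

\bibitem[Flaxman et~al.(2005)]{flaxman}
A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in
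the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.

\bibitem[Gao et~al.(2018)]{gao}
X.~Gao, B.~Jiang, and S.~Zhang. On the information-adaptive variants of the
ADMM: an iteration complexity perspective. \emph{J. Sci. Comput.}, 76, 2018.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex
stochastic programming. \emph{SIAM J. Optim.}, 23(4), 2013.

\bibitem[Guillaume and Chhor(2026)]{guillaume}
K.~Guillaume and J.~Chhor. Critical batch size and the single-sample rule for
zeroth-order SGD under interpolation. arXiv:2612.24408, 2026.

\bibitem[Malladi et~al.(2023)]{mezo}
S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D. Lee, D.~Chen, and S.~Arora.
Fine-tuning language models with just forward passes. \emph{NeurIPS}, 2023.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

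\bibitem[Nesterov and Spokoiny(2017)]{spokoiny}
Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex
functions. \emph{Found. Comput. Math.}, 17, 2017.

\bibitem[Song et~al.(2026)]{song}
M.~Song, L.~Zhang, B.~Li, N.~He, M.~Muehlebach, and S.~Oh. Zeroth-order
optimization at the edge of stability. arXiv:2604.14669, 2026.

\bibitem[Ward et~al.(2020)]{ward}
R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: sharp convergence over
nonconvex landscapes. \emph{JMLR}, 21, 2020.

\bibitem[Ye and Luo(2026)]{ye}
H.~Ye and L.~Luo. Why does adaptive zeroth-order optimization work?
arXiv:2602.01627, 2026.

\bibitem[Zaheer et~al.(2018)]{zaheer}
M.~Zaheer, S.~Reddi, D.~Sachan, S.~Kale, and S.~Kumar. Adaptive methods for
nonconvex optimization. \emph{NeurIPS}, 2018.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\subsection{Zeroth-Order Gradient Estimation}

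Analysis through a smoothed objective goes back at least to \citet{flaxman} for
spherical directions, and to \citet{spokoiny} and \citet{ghadimi} for Gaussian
ones. The elementary properties of $F_\eps$ used below are standard
\citep{gao,dbouk}. Second moments are usually bounded by applying Young's
inequality around the true gradient, as in \citet{dbouk} and, with a free
parameter, \citet{guillaume}. The projection step in Lemma~\ref{lem:moments} is
the usual best-approximation argument in $L^2$.

The need for dimension-dependent ZO steps is well known. \citet{song} compute
exact mean-square stability thresholds on quadratics.
Proposition~\ref{prop:necessary} is an isotropic calculation of that kind, and
Remark~\ref{rem:span} is a standard linear-span argument.

\subsection{Adaptive Methods}

Step~1 of Appendix~\ref{app:main} compares $v_t$ with $\beta v_{t-1}$. We take
this from \citet{zaheer}, as do \citet{dbouk}; \citet{ward} use a related
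device. Appendix~\ref{app:pathwise} applies, one direction at a time, the
completion of the square familiar from inexact gradient methods
\citep[e.g.,][]{ajalloeian}. Other adaptive ZO methods are analyzed by
\citet{chen}, with coordinate-wise moments, and by \citet{ye}, with
normalization by the standard deviation of the sampled losses.

\section{General Definitions and Lemmas}\label{app:lemmas}

We use the descent lemma \citep[Lemma~1.2.3]{nesterov}: if $\phi$ is
$L$-smooth, then
\begin{equation}\label{eq:taylor}
|\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}|\le\tfrac L2\norm{y-x}^2 .
\end{equation}
Applying it to $f(\cdot;\xi)$ at $y=x_t\pm\eps u_i$, and to $F$ at
$y=x-\nabla F(x)/L$, gives
\begin{align}
|\delta_i-\ip{\nabla f(x_t;\xi)}{u_i}|&\le\eps L/2,\label{eq:fd}\\
\norm{\nabla F(x)}^2&\le2L\,(F(x)-F^*).\label{eq:gap}
\end{align}
Assumption~\ref{as:grad} justifies differentiating under expectations. It also
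gives $|\delta_i|\le G$, so $v_t\le G^2$ and each $x_t$ is bounded. Finally,
$\E[uu^\top]=I/d$ for $u$ uniform on $\mathbb S$.

\begin{lemma}[Moments]\label{lem:moments}
With $b=\nabla F_\eps(x_t)$,
\[
\E_tg_t=b,\qquad
d^2\,\E_t\gamma_t^2\le\E_t\norm{g_t}^2\le k(\norm b^2+\nu^2).
\]
\end{lemma}

\begin{proof}
First fix $x=x_t$ and $\xi$, and average over the directions only. Write
$f=f(\cdot;\xi)$ and $(\delta,u)=(\delta_1,u_1)$. By symmetry and the
divergence theorem, with $|\mathbb S|=d\,|\mathbb B|$,
\[
m:=d\,\E[\delta u]=\frac d\eps\,\E[f(x+\eps u)u]=\E_w\nabla f(x+\eps w).
\]
The pairs $(\delta_i,u_i)$ are i.i.d., and $\E\delta=0$ because $\delta$ is odd
in $u$. Hence
\begin{equation}\label{eq:expand}
\E\gamma_t^2=\frac1q\,\E\delta^2,\qquad
\E\norm{g_t}^2=\frac{d^2}q\,\E\delta^2+\Big(1-\frac1q\Big)\norm m^2,
\end{equation}
so $d^2\,\E\gamma_t^2\le\E\norm{g_t}^2$. By \eqref{eq:fd},
\[
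\frac{\eps^2L^2}4\ge\E\big(\delta-\ip{\nabla f(x)}u\big)^2
=\E\delta^2+\frac{\norm{\nabla f(x)-m}^2-\norm m^2}{d}
\ge\E\delta^2-\frac{\norm m^2}d .
\]
Substituting in \eqref{eq:expand} gives
$\E\norm{g_t}^2\le k\norm m^2+d^2\eps^2L^2/(4q)$. Now average over $\xi$. We
have $\E_\xi m=b$, and Jensen's inequality with Assumption~\ref{as:var} gives
\[
\E_\xi\norm m^2-\norm b^2=\E_\xi\norm{m-b}^2
\le\E_w\E_\xi\norm{\nabla f(x+\eps w;\xi)-\nabla F(x+\eps w)}^2\le\sigma^2.
\qedhere
\]
\end{proof}

\section{Omitted Proofs and Derivations}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The potential \eqref{eq:potential} averages translates of $F$ by a centered
random shift of norm at most $\eps$. So $\Psi$ is $L$-smooth,
$\norm{\nabla\Psi}\le G$, and \eqref{eq:taylor} gives $|\Psi-F|\le L\eps^2/2$.
Put
\[
b=\nabla F_\eps(x_t),\qquad z=\nabla F(x_t)-b,\qquad
p=\nabla\Psi(x_t)=b+\lambda z.
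\]
Then $\norm z\le\E_w\norm{\nabla F(x_t)-\nabla F(x_t+\eps w)}\le\eps L$.

\paragraph{Step 1: Descent.}
The number $r=\zeta/(\sqrt{\beta v_{t-1}}+\zeta)$ lies in $[\lambda,1]$ and is
determined by the past. Since
$0\le\sqrt{v_t}-\sqrt{\beta v_{t-1}}\le\sqrt{1-\beta}\,|\gamma_t|$, we have
\[
0\le hr-s_t\le hr^2\sqrt{1-\beta}\,|\gamma_t|/\zeta.
\]
Thus \eqref{eq:taylor} and $\norm p\le G$ give
\[
\Psi(x_{t+1})-\Psi(x_t)\le-hr\ip p{g_t}
+hr^2\Big(\rho\,|\gamma_t|\,\norm{g_t}+\frac{Lh}2\norm{g_t}^2\Big).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:moments},
$\E_t[|\gamma_t|\,\norm{g_t}]\le\E_t\norm{g_t}^2/d$. The parenthesis therefore
has conditional mean at most $\frac c2(\norm b^2+\nu^2)$. As $c,r\le1$,
\begin{equation}\label{eq:descent}
\frac2h\big(\Psi(x_t)-\E_t\Psi(x_{t+1})\big)+c\nu^2
\ge2r\ip pb-r^2\norm b^2.
\end{equation}

\paragraph{Step 2: Three squares.}
Comparing the coefficients of $\norm b^2$, $\ip bz$ and $\norm z^2$ verifies
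the identity
\begin{align*}
2r\ip{b+\lambda z}b-r^2\norm b^2
={}&\lambda\big(\norm{b+z}^2-2\norm z^2\big)\\
&+(2-r)(r-\lambda)\norm b^2+\lambda(1-r)\norm{b-z}^2+\lambda r\norm z^2.
\end{align*}
The second line is nonnegative because $\lambda\le r\le1$. Also
$b+z=\nabla F(x_t)$ and $h\lambda=\eta/\alpha$. With
$A_t=\E\norm{\nabla F(x_t)}^2-2\eps^2L^2$, inequality \eqref{eq:descent}
therefore yields
\begin{equation}\label{eq:onestep}
\frac\eta\alpha A_t\le2\,\E[\Psi(x_t)-\Psi(x_{t+1})]+ch\nu^2.
\end{equation}

\paragraph{Step 3: Summation.}
If $A_t\le0$ for all $t<T$, the theorem holds. Otherwise let $n<T$ be the last
index with $A_n>0$; this index is deterministic. Sum \eqref{eq:onestep} over
$t<n$, then use $|\Psi-F|\le L\eps^2/2$ and \eqref{eq:gap}:
\[
\frac\eta\alpha\sum_{t<n}A_t
\le2\big(F(x_0)-\E F(x_n)\big)+2L\eps^2+Tch\nu^2
\le2D-\frac{A_n}L+Tch\nu^2.
\]
Since $\eta/\alpha\le h\le1/L$ and $A_t\le0$ for $n<t<T$, it follows that
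$\frac\eta\alpha\sum_{t<T}A_t\le2D+Tch\nu^2$. Multiplying by $\alpha/(\eta T)$
completes the proof:
\[
\boxed{M_T\le\frac{2\alpha D}{\eta T}+c\,\frac\alpha\zeta\,\nu^2+2\eps^2L^2.}
\]

\subsection{Proof of Proposition~\ref{prop:pathwise}}\label{app:pathwise}

Since $1\le\sqrt\beta+\sqrt{1-\beta}$, we have
$G+\zeta\le\alpha+\rho\zeta\le5\alpha/4$. So $4\eta/(5\alpha)\le s_t\le h$.
Write $\delta_i=a_i+e_i$ with $a_i=\ip{\nabla F(x_t)}{u_i}$. Convexity gives
$\norm{g_t}^2\le\frac{d^2}q\sum_i\delta_i^2$. By \eqref{eq:taylor} and
$dLs_t\le1/2$, on every sample path,
\begin{align*}
F(x_{t+1})-F(x_t)
&\le\frac{ds_t}q\sum_i\Big(-a_i\delta_i+\frac14\delta_i^2\Big)
=\frac{ds_t}q\sum_i\Big(-\frac58a_i^2+\frac34e_i^2-\frac18(a_i+2e_i)^2\Big)\\
&\le\frac dq\sum_i\Big(-\frac\eta{2\alpha}a_i^2+\frac{3h}4e_i^2\Big).
\end{align*}
The random step size no longer appears. We have
$d\,\E_ta_i^2=\norm{\nabla F(x_t)}^2$. By \eqref{eq:fd},
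\[
|e_i|\le|\ip{\nabla f(x_t;\xi)-\nabla F(x_t)}{u_i}|+\eps L/2,
\]
so the inequality $(y+y')^2\le\frac43y^2+4y'^2$ gives
$d\,\E_te_i^2\le\frac43\sigma^2+d\eps^2L^2$. Taking expectations and summing,
\[
\frac{\eta T}{2\alpha}M_T\le D+Th\Big(\sigma^2+\frac34d\eps^2L^2\Big),
\]
which is the claim. \qed

\subsection{Proof of Proposition~\ref{prop:necessary}}\label{app:necessary}

Let $f(\cdot;\xi)=F$ be the Huber function, equal to $\norm x^2/2$ on
$\mathbb B$ and to $\norm x-1/2$ outside. Its gradient is the projection onto
$\mathbb B$, so the assumptions hold with $L=G=1$ and any $\sigma>0$.

Put $\omega=1-2h+kh^2\ge0$. Since $kh>1$, we have $1-\omega<h$, so we can fix
$T$ with $\sum_{t<T}\omega^t>1/h$. Take $\beta=1/2$, $\eta=h\zeta$,
$\eps\le1/2$ and $0<\norm{x_0}\le\frac12(1+hd)^{-T}$. While
$\norm{x_t}\le1/2$, the central differences are exact, and
\[
g_t=P_tx_t,\qquad P_t=\frac dq\sum_iu_iu_i^\top,\qquad
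\norm{P_t}\le d,\qquad \E P_t=I,\qquad \E P_t^2=kI.
\]
As $s_t\le h$, induction gives $\norm{x_t}\le(1+hd)^t\norm{x_0}\le1/2$ for all
$t\le T$.

Let $\zeta\to\infty$. Then $\rho\to0$, $\alpha/\zeta\to1$, and $s_t\to h$
uniformly. The iterates converge boundedly to those of $y_{t+1}=(I-hP_t)y_t$
with $y_0=x_0$, which satisfy $\E\norm{y_t}^2=\omega^t\norm{x_0}^2$. The left
and right sides of \eqref{eq:printed} therefore tend to
\[
\frac{\norm{x_0}^2}T\sum_{t<T}\omega^t
\qquad\text{and}\qquad
\frac{\norm{x_0}^2}{hT}+\sigma_0^2+\eps^2\Big(\frac1{hT}+2\Big).
\]
For small enough $\sigma$ and $\eps$, the first limit is strictly larger. Hence
\eqref{eq:printed} fails for all large $\zeta$. \qed

\begin{remark}\label{rem:span}
The printed statement fails for every scalar normalization of the update. Use
the same $F$ with $\norm{x_0}=1$, $q=1$ and $d=T=10$. Whatever the step sizes,
$x_t-x_0$ lies in the span $V_t$ of the first $t$ directions, which is a
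uniformly random $t$-dimensional subspace. Thus
\[
\E\norm{\nabla F(x_t)}^2=\E\min\{1,\norm{x_t}^2\}
\ge\E\operatorname{dist}(x_0,V_t)^2=1-t/10,
\]
and $M_T\ge0.55$. With $\zeta=1$, $\eta=1/2$ and $\beta$ close to $1$,
condition \eqref{eq:printed-hyp} holds, while the right side of
\eqref{eq:printed} is at most $0.4+O(\sigma^2+\eps^2)$.
\end{remark}

\end{document}
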